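# A Dichotomy for Approximate Consistency Checking in Probabilistic Databases under Equality Denial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic database is consistent with a set of denial constraints if some distribution over the worlds satisfying them has the prescribed tuple probabilities. Checking this is NP-complete in general. We classify the approximate problem of estimating the least factor by which the probabilities must be divided to become consistent. Fix any finite set of denial constraints in which variables are compared with one another only by $=$ and $\neq$. We prove that this factor is either approximable within a constant in polynomial time, or NP-hard to approximate within every constant, and that it is decidable which case holds. The constraints may have any number of atoms, self-joins and cyclic joins. The same dichotomy holds for maximum-weight consistent subsets, and hence for maximum-weight subhypergraphs avoiding a fixed finite family of $k$-uniform hypergraphs.

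## 1. Introduction

Flesca, Furfaro and Parisi [7] proposed reading a probabilistic database (PDB) without any independence assumption. Its models are all the distributions that respect both the tuple probabilities and a set of denial constraints. They proved that deciding whether a model exists is NP-complete, already for two functional dependencies (FDs). They also identified tractable fragments, and asked for further tractable cases and for ways of repairing a PDB by changing its probabilities.

Probabilities are usually estimates, so one would like to know at least the order of magnitude of an inconsistency. We call *load* the least factor by which all probabilities must be divided for a model to exist. We determine the constraints for which the load can be estimated, among all those with no order comparison between two variables.

### Motivating example

Three pairwise conflicting tuples of probability $1/2$ have load $3/2$. How well the load can be estimated in general depends on the constraints.

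***Case 1 (approximable):*** the FDs $A\to B$ and $BC\to A$. This is the NP-hard pair of [7], but a linear program gives its load within a constant factor.

***Case 2 (hard because of the FDs):*** the FDs $A\to B$ and $C\to D$. No constant factor is achievable unless P = NP.

***Case 3 (hard because of a cycle):*** the constraint
$$\neg[R(x,y,z')\wedge R(x,y',z)\wedge R(x',y,z)\wedge x\ne x'].$$
On tree-shaped data it says only that $BC$ is a key. Yet no constant factor is achievable unless P = NP.

### Main contribution

We show that these three cases account for every such set of constraints.

1. Up to a constant factor in weight, every consistent world satisfies one of finitely many sets of FDs. They can be found by testing the constraints on small trees.
2. If each maximally permissive such set implies the constraints and has a property we call being *layered*, the load is approximable within a constant.
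3. Otherwise it is NP-hard to approximate within every constant.

Most of the work concerns the phenomenon of Case 3. Copies of an arbitrary forbidden pattern cannot simply be glued along a hard instance, because the resulting equalities propagate and create unintended violations. We remove these violations by unfolding the data along finite groups, while preserving the violations that make the instance hard.

## 2. Fundamental notions

### 2.1. PDBs, constraints and load

Attribute values are rational numbers. An *equality denial constraint* has the form $\neg[R_1(\vec x_1)\wedge\dots\wedge R_m(\vec x_m)\wedge\phi]$. Here $\phi$ is a conjunction of predicates $x=y$, $x\neq y$, and arbitrary comparisons of variables with constants. We fix a schema and a finite set $\mathcal{IC}$ of such constraints, each with at most $s$ atoms, where $s\ge2$. All results concern data complexity.

A PDB is a finite set $D$ of tuples with rational probabilities $p(t)$. A subset of $D$ is *consistent* if it satisfies $\mathcal{IC}$. Define
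$$\mathrm{load}(p)=\min\Big\{\sum_S x_S:\ x\ge0,\ \sum_{S\ni t}x_S\ge p(t)\text{ for all }t\Big\},$$
where $S$ ranges over the consistent subsets and $\min\emptyset=\infty$. Subsets of consistent sets are consistent. Hence $p/c$ has a model if and only if $\mathrm{load}(p)\le c$.

### 2.2. Tables and shapes

A *table* is a finite set of rows with columns $[k]=\{1,\dots,k\}$. Values in different columns are regarded as different. We write $t[X]$ for the values of $t$ in the columns $X$, and $\mathrm{ag}(t,t')$ for the *agree set* $\{i:t[i]=t'[i]\}$.

A *homomorphism* maps values to values, preserving columns and sending rows to rows. An *embedding* is an injective homomorphism. The *product* of two tables has rows $(t,t')$ with values $(t[i],t'[i])$, so agree sets intersect under products. Homomorphisms that jointly distinguish all values embed a table in the product of their images. A *sunflower* with kernel $Z$ is a table in which any two distinct rows have agree set $Z$.

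The *shape* of a tuple records:

- its relation name and its occurrences of constants of $\mathcal{IC}$;
- the equality pattern of its $k$ other distinct values;
- the interval between constants in which each of those values lies.

Given a shape, a table is *realized* as a set of tuples by mapping its values injectively into the appropriate intervals. Whether the result is consistent does not depend on the map, so we may speak of consistent tables. A table is consistent if and only if all its subtables with at most $s$ rows are.

### 2.3. Closure systems

A *closure system* $L$ is a family of subsets of $[k]$, called *closed*, which contains $[k]$ and is closed under intersection. We write $X^+$ for the least closed superset of $X$.

- An *$L$-table* is a table whose agree sets are all closed. Equivalently, it satisfies all FDs $X\to X^+$.
- An *$L$-tree* is a table whose rows are the nodes of a tree with edges labelled by closed sets. Two rows agree in column $i$ exactly when all labels on the path between them contain $i$.
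- For $\mathcal Z\subseteq L$, a *$\mathcal Z$-box* is a product of sunflowers with kernels in $\mathcal Z$.

Following the theory of implication bases [12], a non-closed set $Q$ is *quasi-closed* if $Q\cap C$ is closed for every closed $C\not\supseteq Q$. Closures of quasi-closed sets are *essential*.

**Lemma 1.** *If $C$ is closed and $X\cap C$ is not, there is an essential $Y\subseteq C$ such that $X\cap Y$ is quasi-closed with closure $Y$.*

*Proof.* Take a minimal closed $Y\subseteq C$ for which $Q=X\cap Y$ is not closed. Since $X\cap Q^+=Q$, we have $Y=Q^+$. If $C'\not\supseteq Q$ is closed, then $Q\cap C'=X\cap(Y\cap C')$ is closed by minimality. ∎

## 3. Approximate consistency checking

### 3.1. The dichotomy

**Definition 1.** For a given shape, a closure system $L$ is

- *admissible* if all $L$-trees are consistent;
- *safe* if all $L$-tables are consistent;
- *layered* if, for any incomparable essential sets $Y,Y'$, every non-closed set containing $Y$ contains $Y'$.

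The set $\mathcal{IC}$ is *tame* if, for every shape, every inclusion-maximal admissible closure system is safe and layered.

**Theorem 1 (Dichotomy).** *Let $\mathcal{IC}$ be a finite set of equality denial constraints. If it is tame, the load can be approximated within a constant factor in polynomial time. Otherwise, for every constant $c$, it is NP-hard to distinguish load at most $1$ from load at least $c$. Tameness is decidable.*

For decidability, note that safety concerns only tables with at most $s$ rows. Admissibility concerns only trees with at most $2s$ nodes. Indeed, given $s$ nodes of a tree, prune the other leaves and suppress the other nodes of degree two, intersecting the labels. The rest of Theorem 1 follows from Theorems 2 and 3.

**Example 1.** In Case 1, the essential sets are $AB$ and $ABC$, which are comparable. Shapes with repeated values have at most two columns, and every closure system on two columns is layered. In Case 2, the non-closed set $ABC$ contains the essential set $AB$ but not the essential set $CD$. In Case 3, the closed sets of $BC\to A$ form a maximal admissible system that is not safe.

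### 3.2. Tractable cases

The first lemma is a weighted form of Füredi's intersection semilattice lemma [8], and the proof follows his argument.

**Lemma 2.** *There is a constant $c$ such that every nonempty consistent table with nonnegative weights contains, for some admissible $L$, an $L$-table with at least $1/c$ of its weight.*

*Proof.* We may assume that the total weight is positive. Put $n=2sk+1$. We maintain a family $\mathcal J$ containing all agree sets of distinct rows. Initially it consists of all proper subsets of $[k]$.

For $Z\in\mathcal J$, call the group of rows with a given $Z$-projection *thin* if it contains no $n$-row sunflower with kernel $Z$. Delete thin groups as long as possible.

Suppose more than half the weight is lost. Then for some $Z$ the deleted $Z$-groups carry at least a fraction $2^{-k-1}$ of the weight, and they have distinct $Z$-projections. In each of them, a maximal sunflower with kernel $Z$ has fewer than $nk$ values outside $Z$, and every row of the group contains one. Keep only the rows containing the heaviest such value. Now $Z$ is not an agree set. Restart with the kept rows and with $\mathcal J\setminus\{Z\}$.

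After at most $2^k$ restarts, we have a constant fraction of the weight and no thin group. Every tree with at most $2s$ nodes and labels in $\mathcal J$ embeds greedily in this subtable. Paths with two edges show that $L=\mathcal J\cup\{[k]\}$ is a closure system. It is admissible because the subtable is consistent. ∎

For a table $T$, let $\mathcal P_L(T)$ be the set of vectors $x\ge0$ for which there are numbers $y(X,t)$, depending only on $X$ and $t[X]$, such that
$$y(\emptyset,t)=1,\qquad y(X,t)\ge y(X',t)\ge x(t)\ \ (X\subseteq X'),\qquad \sum_{t'}y(X^+,t')\le y(X,t).$$
The sum has one term for each $X^+$-projection in $T$ extending $t[X]$. This polytope contains the indicator vector of every $L$-table in $T$.

**Lemma 3.** *If $L$ is layered and $x\in\mathcal P_L(T)$, one can sample in polynomial time an $L$-table in $T$ that contains each $t$ with probability at least $x(t)/c$, where $c$ depends only on $k$.*

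*Proof.* Discard rows with $x(t)=0$. Join two essential sets if they are incomparable. The components of this graph can be ordered as $\mathcal E_1,\dots,\mathcal E_r$, with members of earlier components contained in members of later ones. Let $W_j=\bigcap\mathcal E_j$, $Z_j=\bigcup\mathcal E_j$ and $Z_0=\emptyset$. Then $Z_{j-1}\subseteq W_j\subseteq Z_j$.

We claim that a non-closed $X\supseteq W_j$ contains $Z_j$. By layering and connectivity, a non-closed set containing one member of $\mathcal E_j$ contains $Z_j$. Pick $i\in X^+\setminus X$. Some $Y\in\mathcal E_j$ omits $i$, so $X\cup Y$ is non-closed, and therefore $i\notin Z_j$. It follows that $X\cup Y$ is non-closed for every $Y\in\mathcal E_j$. Hence $Z_j\setminus X\subseteq W_j\subseteq X$, proving the claim.

Draw an independent uniform number $\theta(j,t[W_j])\in[0,1]$ for each $j$ and each $W_j$-projection. Call $t$ *active* if
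$$\theta(j,t[W_j])\le y(Z_j,t)/y(Z_{j-1},t)\quad\text{for all }j.$$
This has probability $y(Z_r,t)\ge x(t)$.

Let $Q$ be quasi-closed with $Y=Q^+\in\mathcal E_j$. A *$Q$-rival* of $t$ is a projection $t'[Y]$ with $\mathrm{ag}(t,t')\cap Y=Q$. It is active if some active row has this projection. Let $l\le j$ be least with $Z_l\not\subseteq Q$. By the claim, $W_l\not\subseteq Q$, so a rival uses different random numbers from $t$ at levels $l,\dots,j$.

The rival determines its thresholds at levels below $j$, and its threshold at level $j$ is at most $y(Y,t')/y(Z_{j-1},t')$. Given that $t$ is active, the rival is therefore active with probability at most $y(Y,t')/y(Z_{l-1},t)$. Summed over all $Q$-rivals, this is at most $y(Q,t)/y(Z_{l-1},t)\le1$.

Finally, mark each projection on an essential set independently with probability $2^{-k-1}$. Keep an active row if all its essential projections are marked and none of its active rivals is. An active row is kept with probability at least $2^{-(k+1)2^k-1}$. By Lemma 1, two rows with a non-closed agree set are rivals, so the kept rows form an $L$-table. ∎

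**Theorem 2.** *If $\mathcal{IC}$ is tame, the load and the maximum weight of a consistent subset can be approximated within a constant factor in polynomial time.*

*Proof.* Regard the tuples of each shape as a table. Assign every domain value to a random column, and retain a tuple if each of its $k$ values is assigned to its own column. A tuple is retained with probability $k^{-k}$, and the retained tuples realize their table. So we can pass in either direction between consistent tables and consistent sets of tuples, losing a constant factor.

Let $\mathcal P$ be the convex hull of $0$ and the polytopes $\mathcal P_L(T)$, over all shapes and all maximal admissible $L$. It is downward closed and has a linear description of polynomial size with auxiliary variables. By Lemma 3 and safety, every $x\in\mathcal P$ has load at most a constant $c_1$.

By Lemma 2, applied to the heaviest shape, there is a constant $c_2$ such that $w(S)\le c_2\max_{x\in\mathcal P}w\cdot x$ for all $w\ge0$ and all consistent $S$. By separation, the indicator vector of $S$ lies in $c_2\mathcal P$. Thus the linear program $\mu=\min\{\mu':p\in\mu'\mathcal P\}$ satisfies $\mu/c_2\le\mathrm{load}(p)\le c_1\mu$. Likewise, $\max_{x\in\mathcal P}w\cdot x$ approximates the maximum weight. ∎

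### 3.3. Hard cases

There is a constant $\eta_0>0$ such that, among graphs of some bounded degree, it is NP-hard to distinguish 3-colourable graphs from *far* graphs [6, 21]. In a far graph, every 3-colouring leaves at least a fraction $\eta_0$ of the edges monochromatic.

A *gap reduction with error $\varepsilon$* maps such a graph $G$, in polynomial time, to a table with probabilities $p$ and weights $w\ge0$ satisfying $\sum_t w(t)p(t)=1$ and the following conditions.

- *Completeness.* If $G$ is 3-colourable, some random consistent subtable contains each $t$ with probability at least $p(t)$.
- *Soundness.* If $G$ is far, every consistent subtable has weight at most $\varepsilon$.

The load is at most $1$ in the first case and at least $1/\varepsilon$ in the second.

**Theorem 3.** *Let $L$ be maximal admissible for some shape. Gap reductions with arbitrarily small error exist in each of the following cases:*

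*(i) $L$ is safe but not layered;*

*(ii) some $L$-box is inconsistent;*

*(iii) all $L$-boxes are consistent, but $L$ is not safe.*

Every non-tame $\mathcal{IC}$ falls under one of these cases. The proofs are in the appendix.

## 4. Querying and repairing

In [7], a query answer carries its minimum and maximum probability over all models.

**Corollary 1.** *Let the schema have a single relation $R$, with equality denial constraints $\mathcal{IC}$. On consistent PDBs, the minimum probability of $\exists\vec x\,R(\vec x)$ is approximable within a constant factor if $\mathcal{IC}$ is tame. Otherwise it is NP-hard to approximate within every constant factor.*

*Proof.* This minimum is the load: an optimal cover can be trimmed to the exact marginals, with the remaining probability placed on the empty world. Dividing the probabilities of a hard instance by its number of tuples makes it consistent and preserves the gap. ∎

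**Corollary 2.** *For a tame set of equality denial constraints, a randomized polynomial-time algorithm finds a consistent subset whose expected weight is within a constant factor of the maximum. For every other such set, the maximum weight is NP-hard to approximate within every constant factor.*

*Proof.* Maximize $w\cdot x$ over $\mathcal P$ and round as in Theorem 2. A gap reduction distinguishes maximum weight at least $1$ from maximum weight at most $\varepsilon$. ∎

**Corollary 3.** *For every finite family $\mathcal F$ of $k$-uniform hypergraphs without isolated vertices, the maximum-weight $\mathcal F$-free subhypergraph problem satisfies the dichotomy of Corollary 2, and it is decidable which case holds.*

*Proof.* Represent each edge by one tuple. Forbid repeated values within a tuple, and forbid each member of $\mathcal F$ under every ordering of the vertices within its edges. The hard tables are $k$-partite hypergraphs. ∎

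## 5. Related work

*AI setting.* Consistency checking is a special case of probabilistic satisfiability, which is NP-complete [10]. There the formulas are part of the input, whereas here the conflicts are generated by fixed constraints.

*DB setting.* The results of [7] concern exact checking for particular constraints and conflict hypergraphs. Livshits, Kimelfeld and Roy [15] classified optimal subset repairs under FDs as polynomial or APX-complete, and Miao et al. [18] sharpened the constants. Their objective is the deleted weight, which is always approximable within a constant. Exact results beyond FDs include hardness for a single equality-generating dependency [16] and a resilience dichotomy for incidence-acyclic queries [3].

*Combinatorial setting.* The load is a weighted fractional chromatic number. Adenwalla et al. [1] bound the fractional chromatic number polynomially in the clique number for graphs defined by equality patterns. Lund and Yannakakis [17] proved hardness for maximum induced subgraphs with hereditary properties. For edge selection, Kortsarz, Langberg and Nutov [14] studied subgraphs without short cycles, and Gishboliner, Levanzov and Shapira [11] proved additive hardness for families with no $k$-partite member.

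Several ingredients of our proofs are known. Shared random thresholds go back to [13], the symmetric colouring game to [6], blocks of coordinates at several levels to [4], and girth-increasing reductions to [5]. The step-by-step separation in Section A.4 is inspired by the partite construction [19], and its acyclicity comes from Otto's groups [20].

## 6. Conclusions and future work

Unless P = NP, the consistency of a PDB under equality denial constraints can be checked up to a constant factor exactly when the constraints are tame. In that case they behave, up to a constant, like a finite choice among layered sets of FDs.

The theorem does not cover order comparisons between variables, and it does not classify exact checking. We have not optimized the constants, and the best growing approximation ratios for cyclic constraints remain to be determined.

## Appendix A. Proofs

Throughout, "constant" and "bounded" mean independent of the input graph $G$.

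### A.1. Preliminary results

For $G$ without isolated vertices, the *game graph* $H_r$ has sides $U=E(G)^r$ and $V=V(G)^r$. It has an edge $uv$ when $v_l\in u_l$ for all $l$, so its degree is bounded. A *label* of $u$ is a sequence $\sigma$ of injections $\sigma_l:u_l\to\mathbb Z_3$. A label of $v$ is a vector $\tau\in\mathbb Z_3^r$. They *satisfy* $uv$ if $\sigma_l(v_l)=\tau_l$ for all $l$.

If $G$ is 3-colourable, permute the colours at random in each coordinate. This gives a random labelling that satisfies every edge and is uniform at every vertex.

**Fact 1** [22]. *There are numbers $\nu_r\to0$ such that, for far $G$, no labelling satisfies more than a fraction $\nu_r$ of the edges of $H_r$.*

A *$d$-dimensional subspace* of $F^m$ is the set of all substitutions into a word whose letters are rows of $F$ and $d$ variables, each of which occurs. As a table, it is a copy of $F^d$.

**Fact 2** [9]. *Given $|F|$, $d$ and $\delta>0$, for all large $m$ every subset of $F^m$ of density at least $\delta$ contains a $d$-dimensional subspace.*

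**Fact 3** [20]. *For every finite set $E$ and every $N_0$, there is a finite group $\Gamma$ generated by distinct involutions indexed by $E$ with the following properties. The subgroups $\Gamma_\alpha$ generated by sets $\alpha\subseteq E$ satisfy $\Gamma_\alpha\cap\Gamma_\beta=\Gamma_{\alpha\cap\beta}$. There is no cyclic sequence of between $3$ and $N_0$ cosets $g\Gamma_\alpha$ in which every two consecutive cosets meet and no three consecutive ones do.*

We use $N_0=sk(k+1)$.

Let $X$ be a table with a nonempty family of sets of values, called *cells*. Give each cell $C$ its own $\lambda$ generators, which generate a subgroup $\Gamma_C$. For a value $b$, let $\alpha(b)$ consist of the generators of all cells containing $b$. The *unfolding* $X^\Gamma$ has the rows $(t,g)$, for $t\in X$ and $g\in\Gamma$, with values
$$(t[i],\ g\Gamma_{\alpha(t[i])}).$$
For fixed $g$ these rows form a copy of $X$, the *sheet* $g$. The projection $\pi:X^\Gamma\to X$ is a homomorphism.

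**Lemma 4.**

*(a) The values common to two distinct sheets $g,g'$ are their values over the intersection of a nonempty set of cells. If $g^{-1}g'\in\Gamma_C$, this intersection is $C$.*

*(b) Any $n\le N_0$ values have a join tree. This is a tree of at most $n$ sheets in which each value occupies a connected set of nodes, and every subset of the values lying in some sheet lies in a node.*

*(c) Let $\lambda$ be large in terms of $\delta$, $n$ and the number of cells. Then every $J\subseteq\Gamma$ of density at least $\delta$ has a nonempty subset $J'$ with the following property. For every $g\in J'$, every cell $C$ and any $n$ values, some sheet in $J'\cap g\Gamma_C$ contains none of these values except those over $C$.*

*Proof.* (a) There is a least $\alpha\ne\emptyset$ with $g^{-1}g'\in\Gamma_\alpha$. The value over $b$ is shared exactly when $\alpha\subseteq\alpha(b)$.

(b) The sheets induce a hypergraph on the given values. A chordless cycle of length at least four would contradict Fact 3. So would a minimal pairwise intersecting family of cosets with empty intersection: take two of them and the intersection of the rest. The hypergraph is thus chordal and conformal, and its maximal edges have a join tree [2].

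(c) Repeatedly delete from $J$ its intersection with a coset $g\Gamma_C$ whenever that intersection has at most $n$ elements. Each cell causes at most $n|\Gamma|/\lambda$ deletions, so a nonempty $J'$ remains. By (a), a value not over $C$ lies in at most one sheet of $g\Gamma_C$. ∎

**Lemma 5.** *Let $D$ have row weights $O(1/|D|)$. Let $\mathcal F$ be a family of $O(|D|)$ subtables such that every subtable of weight above $\varepsilon$ contains a member of $\mathcal F$.*

*(a) There is a constant $\delta>0$ such that any random subtable of expected weight above $2\varepsilon$ contains some fixed member of $\mathcal F$ with probability at least $\delta$.*

*(b) Let $P$ be a fixed table with $T\times P$ inconsistent for all $T\in\mathcal F$. For a suitable constant $n$, every consistent subtable of $D\times P^n$ has weight at most $2\varepsilon$, where weights are spread uniformly over $P^n$.*

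*Proof.* (a) Removing one row from each contained member leaves weight at most $\varepsilon$. So the expected number of contained members is $\Omega(|D|)$.

(b) For a heavier subtable, apply (a) to its slice at a random row of $P^n$. Fact 2 then gives a copy of some $T\times P$. ∎

### A.2. Proof of Theorem 3(i)

Take incomparable essential sets $Y_1,Y_2$ and a non-closed $X\supseteq Y_1$ with $Y_2\not\subseteq X$. We may take $Y_2$ minimal among the essential sets not contained in $X$. By Lemma 1, $X\cap Y_2$ is closed or has closure $Y_2$.

Let $Q_1$ be quasi-closed with closure $Y_1$. If $X\cap Y_2$ is closed, let $Q_2$ be quasi-closed with closure $Y_2$. Otherwise put $Q_2=Y_1\cap Y_2$. In both cases $Q_1\cap Y_2$ and $Q_2\cap X$ are closed. Hence so are $Q_2\cap Y_1$ and $Q_2\cap Q_1$.

*Construction.* Fix $m$ and put $\ell_1=1$. Successively choose $r_j$ with $m^2\ell_j^3\nu_{r_j}\le1$, and put $\ell_{j+1}=m3^{r_j}\ell_j$. Split $R=\sum_{j\le m} r_j$ coordinates into blocks of sizes $r_1,\dots,r_m$. Let $K=6^R$.

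A *record* consists of:

- a level $j\in[m]$, an edge $uv$ of $H_R$ and a label $\sigma$ of $u$;
- a pair $c=(c_1,c_2)\in\mathbb Z_3^R\times\mathrm{Sym}(\mathbb Z_3)^R$;
- a number $\rho_Z\in[mK]$ for each closed $Z\ne[k]$.

Let $\tau$ list the colours $\sigma_l(v_l)$ for $l$ in block $j$. Let $b$ consist of $j,v,\tau$ and the part of $c_1$ outside block $j$. Each field is hidden from a proper subset of the columns:

| field | $c_1$ | $u$ | $\sigma$ | $c_2$ | $b$ | $\rho_Z$ |
|---|---|---|---|---|---|---|
| hidden from | $Q_1$ | $Y_1$ | $X$ | $Q_2$ | $Y_2$ | $Z$ |

The table $D$ has one row per record, whose value in a column lists the fields not hidden from that column. So the agree set of two rows is the intersection of the hiding sets of the fields in which they differ. Put $p=1/K$ and $w=K/|D|$.

*Completeness.* Let $\chi$ be a proper colouring and $\gamma\in\mathrm{Sym}(\mathbb Z_3)^R$ uniform. Select the records with $\sigma_l=c_{1,l}+c_{2,l}\gamma_l\chi$ on $u_l$ for all $l$. Each record is selected with probability $1/K$.

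Among selected records, $(b,c_2)$ determines $c_1$, $(u,\sigma,c_1)$ determines $c_2$, and $(u,c)$ determines $\sigma$. Consider the intersection defining an agree set.

- If it involves $Q_1$, it also involves $Y_2$ or $Q_2$.
- If it involves $Q_2$, it also involves $Y_1$, $X$ or $Q_1$.
- If it involves $X$, it also involves $Y_1$, $Q_1$ or $Q_2$.

Since $Q_1\subseteq Y_1\subseteq X$, the intersection is closed. The selected table is consistent because $L$ is safe.

*Soundness.* First let $S\subseteq D$ be an $L$-table, and fix all $\rho_Z$. Let $\alpha$ count the labels $\sigma$ occurring in $S$ with given $(u,c)$. Let $\beta$ count the $\tau$ occurring with given $(j,v,c)$. Let $n$ count the records with given $(j,u,v,c)$. The weight of $S$ is the average of $n$.

Records with the same $(b,c_2)$ agree on $Q_1$, hence on $Y_1$, and so have the same $c_1$. Thus $\mathbb E_c\beta\le1$.

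If $X\cap Y_2$ is closed, records with the same $(u,\sigma,c_1)$ similarly have the same $c_2$. Otherwise, records with the same $(u,c)$ agree on $X\cap Y_2$, hence on $Y_2$, and so have the same $\sigma$. Either way $\mathbb E_c\alpha\le1$.

As $X$ is not closed, no two records of $S$ differ only in $\sigma$. Hence $n\le\min(\alpha,3^{r_j})$. Each of the following cases contributes at most $1/m$ to the average of $n$.

1. If $\alpha>\ell_{j+1}$, then $n\le\alpha/m$.
2. If $\ell_j<\alpha\le\ell_{j+1}$, then $n\le\alpha$, and for given $(u,c)$ this occurs for at most one $j$.
3. If $\alpha\le\ell_j$ and $\beta>m\ell_j$, then $n\le\beta/m$.
4. Otherwise $\alpha\le\ell_j$ and $\beta\le m\ell_j$. Fix $j$, $c$ and the coordinates outside block $j$. Label $H_{r_j}$ by choosing uniformly from the two lists. By Fact 1, this case occurs with $n>0$ with probability at most $m\ell_j^2\nu_{r_j}$, and then $n\le\ell_j$.

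So $S$ has weight at most $4/m$.

Now take any consistent subtable. By Lemma 2, a constant fraction of its weight lies in an $L'$-table with $L'$ admissible, and this fraction does not depend on $m$. If that table has weight above $1/m$, its density exceeds $1/(mK)$. Then for every closed $Z\ne[k]$ it has two records differing only in $\rho_Z$. Thus $L'\supseteq L$, so $L'=L$ by maximality, and its weight is at most $4/m$. The error is therefore $O(1/m)$. ∎

### A.3. Proof of Theorem 3(ii)

**Choice of two closed sets.** Take a maximal $\mathcal Z\subseteq L$ such that every product of an $L$-tree and a $\mathcal Z$-box is consistent. Then $\mathcal Z\neq L$. Let $W=\bigcap(L\setminus\mathcal Z)$.

For closed $Z\supseteq W$, a *$Z$-bundle* is a table built from a tree of *blocks* as follows.

- Each block consists of $N$ $L$-trees, its *layers*, whose labels contain $Z$. The layers share their values in $Z$ and no others.
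- For adjacent blocks and each $a\in[N]$, one row is chosen in layer $a$ of each block, and their values in a closed set $C_a\supseteq W$ are identified. The sets $C_a\cap Z$ must all be equal.

Call $Z$ *harmless* if every product of a $Z$-bundle and a $\mathcal Z$-box is consistent, and *harmful* otherwise. A $W$-bundle is an $L$-tree, so $W$ is harmless.

Every $Z\in L\setminus\mathcal Z$ is harmful. By maximality, some product of a tree, a sunflower with kernel $Z$ and a $\mathcal Z$-box is inconsistent. Contract the tree edges whose labels do not contain $W$. These labels lie in $\mathcal Z$, and each such edge defines a homomorphism to a two-row sunflower. So the tree embeds in the product of its contraction and a $\mathcal Z$-box. The product of the contraction and the sunflower with kernel $Z$ is a $Z$-bundle.

Intersecting the members of $L\setminus\mathcal Z$ one at a time, we find harmful $Z_1,Z_2$ with $Z_0=Z_1\cap Z_2$ harmless. Fix $Z_i$-bundles $B_i$, both with $N\ge2$ layers, and a $\mathcal Z$-box $P$, such that $B_1\times P$ and $B_2\times P$ are inconsistent.

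**A sparse game graph.** Replace each edge of $H_r$ by $K=6^r$ parallel edges, one for each satisfying pair of labels. Colour these edges properly with boundedly many colours.

For each colour, fix a bipartite graph on $[n]\times[n]$. Choose these graphs with equally many edges and with the following two properties.

- Their union, as a multigraph, has girth above $3s$.
- In each, sets of relative sizes $\alpha,\beta$ on the two sides span at most a fraction $\alpha\beta+\eta$ of the edges.

For a suitable constant $n$, sparse random graphs have these properties after a few edges are deleted.

Let $H'$ have vertex set $(U\cup V)\times[n]$. Replace each labelled edge by a copy of the graph of its colour, whose edges inherit its two labels. A cycle of $H'$ projects to a non-backtracking closed walk in the union, so $H'$ has girth above $3s$. Give each edge probability $1/K$ and weight $K/|E(H')|$.

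A set of edges is *coherent* if it uses at most one label at each vertex. If $G$ is 3-colourable, a random coherent set contains each edge with probability $1/K$. If $G$ is far, coherent sets have weight at most $\nu_r+K\eta$. To see this, label each vertex of $H_r$ by the label of a random copy.

A *clash* is a sequence of $N$ edges at one vertex with different labels there. A set without clashes has a coherent subset with at least $1/N^2$ of its weight, by random choice of labels. Choose $r$ and $\eta$ so that, for far $G$, every set of weight above $\varepsilon$ contains a clash.

**Construction.** Let $X_0$ have one row per edge of $H'$. Its value is constant in the columns $Z_0$. It is the first endpoint in $Z_1\setminus Z_0$, the second endpoint in $Z_2\setminus Z_0$, and the edge itself elsewhere. Recolour the edges with boundedly many colours, distinct within distance $3s$.

Form an unfolding $X_1=X_0^{\Gamma_1}$. It has a cell for each colour and each closed $C\supseteq Z_0$, namely the union of the $t[C]$ over the edges $t$ of that colour. The table $X_1$ is still constant on $Z_0$.

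Now take a clash $t_1,\dots,t_N$ centred on side $i$, rows $y_a=(t_a,g_a)$ of $X_1$ agreeing on $Z_i$, and closed sets $C_a\supseteq W$ with equal intersections with $Z_i$. These define the set $\bigcup_a y_a[C_a]$. Unite into one cell all such sets having the same colour sequence and the same $g_a$ and $C_a$. With these cells, form $X_2=X_1^{\Gamma_2}$.

Both unfoldings have boundedly many cells, so both groups have constant size. The output is $X_2\times P^{n'}$, with $n'$ from Lemma 5(b). Probabilities are inherited and weights are spread uniformly.

**Completeness.** Let $S$ consist of at most $s$ rows of $X_2$ over a coherent set. Since $Z_0$ is harmless, it suffices to embed $S$ in a $Z_0$-bundle.

The edges below $S$ form vertex-disjoint trees $T_1,T_2,\dots$ in $H'$. Each is an $L$-tree as a table. Call $y[C]$ a *face* of a table if $y$ is one of its rows and $C$ is closed. In an $L$-table, intersections of faces are faces.

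At most one edge of each colour touches $T_a$. By girth, it belongs to $T_a$ or meets it in one vertex. So each cell of the first unfolding meets the values of $T_a$ in a face containing the constants. Let $\tilde T_a$ be the part of $X_1$ over $T_a$. By Lemma 4(a,b), any $s+sk$ rows of $\tilde T_a$ embed in copies of $T_a$ glued along faces in a tree pattern. Thus they embed in an $L$-tree with labels containing $Z_0$.

Next consider a cell of the second unfolding. At most one of its clashes touches $T_a$. By coherence, $T_a$ contains at most one edge of that clash. By girth, it therefore meets the clash in one edge, in one vertex, or not at all. The cell accordingly meets the values of $\tilde T_a$ in $y_b[C_b]$ or in $y_b[C_b\cap Z_j]$, for some $b$ and some $j\in\{0,1,2\}$. This is a face of $\tilde T_a$. It includes the columns $W$, and its part in $Z_0$ is independent of $a$.

Take a join tree for the values of $S$. In each node, for each $a$, take the rows of $S$ over $T_a$ lying in that sheet. Add, for each incident tree edge, one row of $\tilde T_a$ carrying the shared face. These are at most $s+sk$ rows, so they embed in an $L$-tree with labels containing $Z_0$. Use that tree as layer $a$. Different $\tilde T_a$ share only the constants, so the nodes are the blocks of a $Z_0$-bundle. By the join-tree property, $S$ embeds in it.

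**Soundness.** Let $G$ be far and let $S\subseteq X_2$ have weight above $2\varepsilon$. By Lemma 5(a), some clash $t_1,\dots,t_N$, centred on side $i$, lies in the slice of $S$ for a fraction $\delta$ of the pairs $(g_1,g_2)$. Here $\delta$ does not depend on the groups.

By pigeonhole, there are $J_1\subseteq\Gamma_1$ of density at least $\delta/2$ and $J_2\subseteq\Gamma_2$ of density at least $\delta2^{-|\Gamma_1|-1}$ such that $S$ contains all rows indexed by $\{t_1,\dots,t_N\}\times J_1\times J_2$. Choose $\lambda$ large enough for the first unfolding, and then for the second, so that Lemma 4(c) gives sets $J_1',J_2'$ with $n$ at least the number of values of either bundle.

We embed $B_i$ one block at a time. Suppose one row in each layer of a block has been assigned a row $y_a\in\{t_a\}\times J_1'$, and that these rows agree on $Z_i$. For the first block, take $y_a=(t_a,g)$ with a common $g\in J_1'$. Lemma 4(c) lets us grow each layer from $y_a$, realizing a label $C$ by the cell defined by $t_a[C]$. Different layers share nothing outside $Z_i$, because the $t_a$ do not. So the block embeds in $X_1$.

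Place the first block in any sheet of $J_2'$. The rows and closed sets by which a child block is attached define a cell of the second unfolding. Grow the child from those same rows. By Lemma 4(c), place it in a sheet of $J_2'$ that shares this cell with the parent's sheet and contains no other value used so far.

Thus $S$ contains a copy of $B_i$ over a single clash. There are $O(|X_2|)$ such copies, and Lemma 5(b) gives error $4\varepsilon$. ∎

### A.4. Proof of Theorem 3(iii)

**Choice of a pattern.** Consider classes of consistent $L$-tables that contain all $L$-boxes and are closed under isomorphism, subtables and products. By Zorn's lemma there is a maximal one, $\mathcal V$. It contains all two-row $L$-tables.

Call an $L$-table *critical* if it has at most $s$ rows, is not in $\mathcal V$, and has all its proper subtables in $\mathcal V$. Critical tables exist because $L$ is not safe. Let $F$ be a critical table with the most rows and, subject to that, the most values. Put $q=|F|$. By maximality of $\mathcal V$, some $F^d\times P$ with $P\in\mathcal V$ is inconsistent.

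Call a table *$F$-local* if each subtable with at most $s$ rows embeds in a power of $F$. We use the following observation repeatedly.

(∗) *If $S$ is critical and $h$ is a homomorphism from $S$ to an $F$-local table with $h(S)\notin\mathcal V$, then $h$ is an embedding. Moreover, in any embedding of $h(S)$ in a power of $F$, some coordinate gives an isomorphism $S\to F$.*

Indeed, some coordinate is onto $F$, since proper subtables of $F$ lie in $\mathcal V$. By the choice of $F$, this surjection is bijective on rows, and then on values.

Any two distinct rows $f,f'$ of $F$ are joined by a *bridge*. This is a sequence of values, none common to $f$ and $f'$, that starts in $f$, ends in $f'$, and has consecutive values in a common row. If there were no bridge, $F$ would split into proper subtables $T\ni f$ and $T'\ni f'$ sharing only the common values of $f$ and $f'$. Collapsing $T'$ to $f$, collapsing $T$ to $f'$, and collapsing each part to its own distinguished row would then embed $F$ in $T\times T'\times\{f,f'\}\in\mathcal V$.

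Call a row of $F$ *solid* if the set of columns in which it shares a value with another row is contained in no agree set of two distinct rows. If $\mathrm{ag}(f,f')$ is a maximal such agree set, a shortest bridge shows that $f$ and $f'$ each share a further value. So both are solid.

Fix rows $f_1,f_2$ with maximal agree set $Y$. Their bridge also gives an agree set not contained in $Y$. Hence some two solid rows $f',f''$ agree in a column outside $Y$.

**Lemma 6.** *Let $X$ be $F$-local, and let $X^\Gamma$ be an unfolding whose cells are rows of $X$. Then $X^\Gamma$ is $F$-local. Every critical $S\subseteq X^\Gamma$ is isomorphic to $F$, is embedded in $X$ by $\pi$, and has all its solid rows in one sheet.*

*Proof.* Let $S$ have at most $s$ rows, and take a join tree for its values. By Lemma 4(a), the two sheets of a tree edge share the values over $t[Z]$, where $t$ is a row of $X$ and $Z$ is an intersection of agree sets of $X$. We obtain two sorts of homomorphisms from $S$.

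- For a node $g$, the map $\theta_g:S\to X$ agrees with $\pi$ on the values in sheet $g$. It sends each other value to the corresponding value of the row $t$ on the edge leading to its branch.
- For an edge, its two sides map to two rows with agree set $Z$. This table embeds in a power of $F$.

These maps distinguish any two values $b,b'$ in a column $i$. If the values lie in a common node $g$, use $\theta_g$. Otherwise, let $g$ be the last node containing $b$ on the way to $b'$, and consider the next edge. Its map distinguishes them if $i\notin Z$, and $\theta_g$ does if $i\in Z$. So $X^\Gamma$ is $F$-local.

If $S$ is critical, then some $\theta_g(S)\notin\mathcal V$. By (∗), $\theta_g$ is an embedding and $S\cong F$. Each branch thus has at most one row $x$ not lying in sheet $g$, and all shared values of $x$ lie in sheet $g$.

The columns in which $x$ has values in sheet $g$ form a set $Z_x\ne[k]$. By Lemma 4(a), $Z_x$ is an intersection of agree sets of $X$. So it is closed and lies in an agree set of two distinct rows of $F$. Therefore $x$ is not solid.

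Finally, sending $x$ to one row and all other rows to a second row, with agree set $Z_x$, is a homomorphism. These maps, together with $\pi$, distinguish all values of $S$. Hence $\pi(S)\notin\mathcal V$, and $\pi$ is an embedding on $S$ by (∗). ∎

**A table over the game.** For each edge $e=uv$ of $H_r$, take a copy of $F$. Leave the values common to $f_1$ and $f_2$ untagged. Tag the other values of $f_1$ by $u$, the other values of $f_2$ by $v$, and all remaining values by $e$. Let $A$ be the union of these copies. Erasing tags is a homomorphism $A\to F$, which gives each row its *role*.

**Lemma 7.** *The table $A$ embeds in a power of $F$. On every critical $S\subseteq A$, the role map is an isomorphism onto $F$, and the rows with roles $f_1,f_2$ belong to the two ends of an edge of $H_r$.*

*Proof.* For $u\in U$, let $\varphi_u$ be the role map on the copies at $u$, and let it collapse all other copies to $f_2$. Define $\varphi_v$ symmetrically, collapsing to $f_1$. These homomorphisms and the role map distinguish all values.

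By (∗), one of them is an isomorphism $S\to F$. Suppose it is $\varphi_u$. It agrees with the role map on every row except possibly the row $x$ sent to $f_2$. So the role of $x$ agrees with $f_2$ in all shared columns of $f_2$. As $f_2$ is solid, that role is $f_2$. The case of $\varphi_v$ is symmetric.

Now lift a shortest bridge from $f_1$ to $f_2$ to $S$. Its interior values are tagged by edges, so all its connecting rows lie in the copy on one edge $e$. Its first and last values are tagged by the ends of $e$. ∎

**Items and designated families.** Give the vertices of $G$ names from a bounded set, distinct within distance two. The *type* of a row of $A$ consists of its role and the names occurring, coordinate by coordinate, in its tags. Two rows of the same type that share a tagged value are equal.

Rows of role $f_1$ or $f_2$ have the labels of their vertex of $H_r$, written in terms of names. Other rows have one dummy label.

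An *item* is a triple $\omega=(a,x,\sigma)$, where $a\in A^m$, $x\in F^{m'}$, and $\sigma_j$ is a label of $a_j$ for each $j$. Its *role vector* in $F^{m+m'}$ consists of the roles of the $a_j$, followed by $x$. Its *kind* consists of the types of the $a_j$, together with $x$ and $\sigma$. There are boundedly many kinds.

A pair of kinds is *banned* in either of two cases.

- **(I)** In some coordinate $j\le m$, they have roles $f_1,f_2$ and labels that would satisfy an edge between vertices of their types.
- **(II)** Their components $x$ differ, and either their type vectors differ or their label vectors coincide.

A family of items $(\omega_z)_{z\in F^d}$ is *designated* if:

- for some edges $e_1,\dots,e_m$, each of its items has $a_j$ in the copy on $e_j$ for all $j$;
- its role vectors, indexed by $z$, form a $d$-dimensional subspace;
- it contains no banned pair of kinds.

Each item lies in boundedly many designated families.

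Sample each $a_j$ by choosing a uniform edge and a uniform role, and sample $x$ uniformly. Let $w(\omega)$ be the probability of $(a,x)$. Let $p(\omega)$ be the reciprocal of the number of label vectors for $a$. Then $\sum w(\omega)p(\omega)=1$.

**Lemma 8.** *For suitable constants $m,r,m'$ and far $G$, every set of items containing no designated family has weight at most $\varepsilon$.*

*Proof.* Put $\ell=q^d$ and $\delta=\varepsilon/(3\ell)$. Choose $m$ by Fact 2 for density $\delta$. Choose $r$ with $mq^{2m}\nu_r\le\delta$, and put $K=6^{rm}$. Choose $m'$ by Fact 2 for density $\varepsilon/(3K)$.

The weight of the set is the expected length of its list of label vectors at $(a,x)$. For fixed $a$, the $x$ with lists of length at least $\ell$ contain no $d$-dimensional subspace. Otherwise, choosing pairwise different label vectors would give a designated family. These lists therefore contribute at most $\varepsilon/3$.

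Choose one label vector from each remaining nonempty list. Fix $x$ and draw $e_1,\dots,e_m$ at random. For two role vectors with roles $f_1,f_2$ in coordinate $j$, fixing the other edges turns the chosen labels into a partial labelling of $H_r$. By Fact 1 and a union bound, the chosen items over $e_1,\dots,e_m$ contain a banned pair with probability at most $\delta$. When they do not, their role vectors have density below $\delta$ in $F^m$. These lists contribute at most $2\ell\delta=2\varepsilon/3$. ∎

**Separating the banned pairs.** A *gadget* consists of:

- an $F$-local table $X$;
- a homomorphism $\rho:X\to F^{m+m'}$ that embeds every critical subtable;
- for each kind $\kappa$, a set $X_\kappa$ of rows mapped by $\rho$ to the role vector of $\kappa$, with a probability distribution on it.

A *selection* assigns to each item $\omega$, of kind $\kappa$, a set $S_\omega\subseteq X_\kappa$. Its weight is $\sum_\omega w(\omega)\Pr(S_\omega)$. It *realizes* a designated family if some embedding $h:F^d\to X$ has $h(z)\in S_{\omega_z}$ for all $z$. The *value* of the gadget is the largest weight of a selection that realizes no designated family.

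**Lemma 9.** *There is a gadget, independent of $G$, with the following properties. The sets $X_\kappa$ are pairwise disjoint. No critical subtable has solid rows in both $X_\kappa$ and $X_{\kappa'}$ for a banned pair $\kappa,\kappa'$. Its value is at most $2\varepsilon$ for every far $G$.*

*Proof.* Start with $X=F^{m+m'}$ and singleton sets $X_\kappa$. By Lemma 8, its value is at most $\varepsilon$.

We describe a step that separates a kind $\kappa$ from a set $\mathcal B$ of other kinds. Let $C$ be the union of the sets belonging to the remaining kinds. The step requires two conditions:

- $C$ is disjoint from $X_\kappa$ and from the sets of the kinds in $\mathcal B$;
- no designated family has two items with kinds in $\{\kappa\}\cup\mathcal B$.

Unfold $X$ with the rows of $C$ as cells, and partition $\Gamma$ into two parts $\Gamma',\Gamma''$. Lift $X_\kappa$ to the sheets in $\Gamma'$, the sets of $\mathcal B$ to the sheets in $\Gamma''$, and all other sets to all sheets. In the new distributions, the sheet is uniform in $\Gamma'$ for $\kappa$ and uniform in $\Gamma''$ for every other kind. By Lemma 6 this is a gadget, with homomorphism $\rho\pi$.

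By Lemma 4(a), a row not over $C$ lies in only one sheet. So the new $X_\kappa$ is disjoint from all other sets. By Lemma 6, no critical subtable has solid rows both in $X_\kappa$ and in a set of $\mathcal B$. Later steps preserve both properties, since $\pi$ embeds critical subtables.

We now choose the partition so that the value increases by at most a given $\eta>0$. An item $\omega$ of kind $\kappa$ shares designated families with at most a constant number $\Delta$ of other items, whose sets lie over $C$. For a selection in the new gadget, the *$\omega$-pattern* of a sheet records which rows of $C$ these items select in that sheet.

There are at most $|C||\Gamma|/\lambda$ rows over $C$. So, over all graphs, selections and items, at most
$$2^{\Delta|C||\Gamma|/\lambda}\cdot 2^{2^{\Delta|C|}}$$
subsets of $\Gamma$ arise as preimages of sets of patterns. For a random partition, the densities of a fixed subset in $\Gamma'$ and $\Gamma''$ differ by more than $\eta$ with probability $\exp(-\Omega(\eta^2|\Gamma|))$. For large $\lambda$, some partition therefore makes the two pattern distributions $\eta$-close in total variation in every case.

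Given a selection in the new gadget, draw $g$ uniformly from $\Gamma''$. For each item $\omega$ of kind $\kappa$, draw $g_\omega$ uniformly from $\Gamma'$, coupled with $g$ so that their $\omega$-patterns coincide with probability at least $1-\eta$. Define a selection in the old gadget as follows.

- Items of other kinds select what they select in sheet $g$.
- An item $\omega$ of kind $\kappa$ selects what it selects in sheet $g_\omega$ if the patterns coincide, and nothing otherwise.

The expected weight falls by at most $\eta\sum_\omega w(\omega)$, with the sum over items of kind $\kappa$. This sum is at most $1$. A family realized by the resulting selection is also realized by the given one: in sheet $g_\omega$ if it has an item $\omega$ of kind $\kappa$, and in sheet $g$ otherwise. So the value increases by at most $\eta$.

Apply this step first to each kind, with $\mathcal B$ the other kinds having the same role vector. This makes all the sets disjoint. Then apply it to each banned pair. Both conditions hold in every step. There are boundedly many steps, so we can choose $\eta$ with total increase at most $\varepsilon$. ∎

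**The reduction.** Let $D\subseteq A^m\times X$ have a row $(a,\xi)$ for each item $\omega=(a,x,\sigma)$, of kind $\kappa$, and each $\xi\in X_\kappa$. Since the sets $X_\kappa$ are disjoint, the row determines the item. Give it probability $p(\omega)$ and weight $w(\omega)\Pr(\xi)$. The output is $D\times P^n$, with $n$ from Lemma 5(b).

*Soundness.* For a designated family, the map $z\mapsto a(\omega_z)$ is a homomorphism $F^d\to A^m$. Each realization therefore gives a copy of $F^d$ in $D$. There are $O(|D|)$ realizations, and row weights are $O(1/|D|)$. Lemmas 9 and 5(b) give error $4\varepsilon$.

*Completeness.* For each $j\le m$, independently choose a random labelling satisfying all edges of $H_r$. Select the items whose labels follow these labellings. Each item is selected with probability $p(\omega)$.

It suffices to show that the rows of the selected items contain no critical table. Then any $s$ of them form a table in $\mathcal V$, and their product with $P^n$ is consistent.

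Suppose $S$ is such a critical table. Its image in some factor of $A^m\times X$ is not in $\mathcal V$, so that projection is an embedding by (∗). If the factor is $A$, its role map is an isomorphism by Lemma 7, and this map factors through $X$. So in either case $S$ embeds in $X$, and then in $F^{m+m'}$ through $\rho$. By (∗), some coordinate $j$ maps $S$ isomorphically onto $F$.

If $j\le m$, Lemma 7 shows that the solid rows with roles $f_1,f_2$ in coordinate $j$ lie at the ends of an edge of $H_r$. Their labels satisfy that edge, so their kinds are banned by (I).

If $j>m$, take the solid rows with roles $f',f''$ in coordinate $j$. Their components $x$ differ. They agree in a column outside $Y$, where all values of $A$ are tagged. If their type vectors coincide, their components $a$ therefore coincide, and so do their labels. Their kinds are thus banned by (II).

Both cases contradict Lemma 9. This completes the proofs of Theorems 3 and 1. ∎
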